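# Fast Rates for Regularized Objectives without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sridharan, Srebro and Shalev-Shwartz proved that a strongly convex objective with a Lipschitz loss of a linear predictor converges at rate $1/n$, uniformly over approximate minimizers, when the data are independent and bounded. We remove both assumptions and determine what this costs. For $\beta$-mixing, possibly non-stationary data, their factor $L^2B^2$ is replaced by $\sum_{j<n}\int_0^{\beta(j)}Q(u)^2du$, where $Q$ is the quantile function of the Lipschitz constant times the norm of the features. The resulting bound in expectation holds for every norm, involves no dimension and no logarithm, and is optimal up to a universal constant for every $n$, $\beta$ and $Q$. We also prove a high-probability bound that contains the original theorem, up to its numerical constant. For bounded data, the SVM objective therefore converges at rate $1/n$ as soon as the mixing coefficients are summable.

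## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be random examples, not necessarily independent. The goal is to minimize, over a convex set $\mathbf W$, the objective

$$F(\mathbf w)=\frac1n\sum_{t=1}^n\mathbb E f(\mathbf w;\theta_t),\qquad f(\mathbf w;\theta)=\ell(\langle\mathbf w,\phi(\theta)\rangle;\theta)+r(\mathbf w),\tag{1}$$

given only its empirical version $\hat F(\mathbf w)=\frac1n\sum_t f(\mathbf w;\theta_t)$. For a stationary process, $F$ is the usual regularized risk. We write $\mathbf w^\star$ for the minimizer of $F$.

Sridharan, Srebro and Shalev-Shwartz [1] treated i.i.d. examples with an $L$-Lipschitz loss, features of dual norm at most $B$, and a $\lambda$-strongly convex $F$. Their theorem says that, for $a>0$ and with probability $1-\delta$, every $\mathbf w\in\mathbf W$ satisfies

$$F(\mathbf w)-F(\mathbf w^\star)\le(1+a)\big(\hat F(\mathbf w)-\inf\hat F\big)+O\!\left((1+1/a)\frac{L^2B^2\log(2/\delta)}{\lambda n}\right).\tag{2}$$

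No smoothness, noise condition or bound on the dimension is required. Independence, however, is essential to the proof, which rests on symmetrization and contraction.

The usual way to carry such a result over to dependent data is to cut the sample into blocks that are nearly independent. This loses the fast rate. If the mixing coefficients decay like $j^{-\gamma}$, blocking turns (2) into a bound that is polynomially worse than $1/n$, however large $\gamma$ is.

We show that this loss is unnecessary. In expectation, the additive term in (2) can be replaced by

$$O\!\left((1+1/a)\frac{v}{\lambda n}\right),\qquad v=\sum_{j=0}^{n-1}\int_0^{\beta(j)}Q(u)^2\,du .\tag{3}$$

Here $\beta(j)$ is the mixing coefficient at lag $j$, and $Q$ describes the tails of the data. For bounded data $v=L^2B^2\sum_j\beta(j)$. The quantity $v$ is the classical bound on the variance per observation of a sum of *scalar* mixing variables [2, 3]. So, in the worst case, dependence and heavy tails cost no more for a non-smooth objective in a Banach space than for a single sample mean.

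The proof builds the dependent sample from an independent one by making corrections at every dyadic scale. The main new step is a decoupling inequality, Lemma 8, by which the contributions of different scales add in squares. Throughout, $C$ and $c_0$ denote positive universal constants.

## 2 Main Result

Let $\mathbf W$ be a closed convex subset of a separable Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The examples take values in a standard Borel space, and $F$ is assumed finite.

**Lipschitz continuity and tails.** The function $z\mapsto\ell(z;\theta)$ is $L(\theta)$-Lipschitz. It need not be convex. Put $G(\theta)=L(\theta)\|\phi(\theta)\|_*$. Let $Q:(0,1)\to[0,\infty)$ be non-increasing and square integrable, and assume that each $G(\theta_t)$ is stochastically dominated by $Q(U)$, with $U$ uniform on $(0,1)$. The bounded case is $Q\equiv LB$.

**Strong convexity.** The function $F$ attains its minimum at $\mathbf w^\star$, and for $\alpha\in[0,1]$ and $\mathbf w,\mathbf w'\in\mathbf W$,

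$$F(\alpha\mathbf w+(1-\alpha)\mathbf w')\le\alpha F(\mathbf w)+(1-\alpha)F(\mathbf w')-\tfrac\lambda2\alpha(1-\alpha)\|\mathbf w-\mathbf w'\|^2 .$$

**Dependence.** For random elements $X,Y$, let $\beta(X;Y)=\sup_A|P_{X,Y}(A)-(P_X\otimes P_Y)(A)|$. A *profile* is a non-increasing sequence with $\beta(0)=1$ and $\beta(j)=0$ for $j\ge n$. We assume that

$$\beta\big((\theta_1,\dots,\theta_s);(\theta_{s+j},\dots,\theta_n)\big)\le\beta(j)\qquad\text{for all } s,j\ge1 \text{ with } s+j\le n.$$

Every sample has some profile, and we do not assume stationarity.

We study the smallest additive term that works for all $\mathbf w$ at once:

$$Z_a=\sup_{\mathbf w\in\mathbf W}\Big\{F(\mathbf w)-F(\mathbf w^\star)-(1+a)\big[\hat F(\mathbf w)-\hat F(\mathbf w^\star)\big]_+\Big\}.$$

In particular, every $\mathbf w\in\mathbf W$ satisfies

$$F(\mathbf w)-F(\mathbf w^\star)\le(1+a)\big(\hat F(\mathbf w)-\inf\hat F\big)+Z_a.\tag{4}$$

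**Theorem 1.** *Under the conditions above, for every $a>0$ and with $v$ as in (3),*

$$\mathbb E Z_a\le C\,(1+1/a)\,\frac{v}{\lambda n}.\tag{5}$$

*Moreover, fix any integer $1\le q\le n$ and any $M>0$, and put*

$$v(q,M)=\sum_{j=0}^{q-1}\int_0^{\beta(j)}\min(Q,M)^2\le v,\qquad \eta=M\beta(q)+\int_0^1[Q-M]_+ .$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$Z_a\le C\,\frac{1+1/a}{\lambda}\left[\frac{v(q,M)\log(2/\delta)}{n}+\left(\frac{qM\log(2/\delta)}{n}+\frac\eta\delta\right)^2\right].\tag{6}$$

For independent bounded data, take $q=1$ and $M=LB$. Then $\eta=0$, and (6) is the theorem of [1], up to the constant, whenever $\log(2/\delta)\le n$. For smaller $\delta$ that theorem follows deterministically from the Lipschitz condition.

The next result shows that (5) is optimal in all its parameters, and that (6) needs a second term.

**Theorem 2.** *Fix $n$, $\lambda$, a profile $\beta$ and a function $Q$. Let $f(w;\theta)=-\theta w+\frac\lambda2w^2$ on $\mathbf W=\mathbb R$, and let $\hat w$ minimize $\hat F$.*

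*(a) There is a stationary process satisfying the conditions above such that, for all $a>0$,*

$$\mathbb E F(\hat w)-F(w^\star)\ge\frac{v}{20\lambda n},\qquad \mathbb EZ_a\ge(1+1/a)\frac{v}{20\lambda n}.$$

*(b) If $Q\equiv M$ and $1\le q<n$, there is a sample satisfying the conditions above such that, with probability at least $c_0\min\{1,n\beta(q)/q\}$,*

$$F(\hat w)-F(w^\star)\ge \frac{q^2M^2}{2\lambda n^2}.$$

Thus the rate $1/n$ holds in expectation for all processes with given mixing and tail bounds if and only if $\sum_{j\ge0}\int_0^{\beta(j)}Q^2<\infty$. For bounded data with $\beta(j)=(1+j)^{-\gamma}$, take $q$ of order $(n/\delta)^{1/(1+\gamma)}$. When $\delta$ is small and this $q$ is below $n$, part (b) matches the second term of (6) up to a factor of order $\log^2(2/\delta)$.

We give two special cases. The first uses the $(p-1)\lambda$-strong convexity of $\frac\lambda2\|\mathbf w\|_p^2$, as in [1].

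**Corollary 3.** *Let $1<p\le2$, $\mathbf W=\ell_p$ and $r(\mathbf w)=\frac\lambda2\|\mathbf w\|_p^2$, and let $\ell$ be convex and $L$-Lipschitz. Suppose that $\beta(j)\le(1+j)^{-\gamma}$ and that $\mathbb P(\|\phi(\theta_t)\|_*>Bs)\le s^{-\kappa}$ for all $s\ge1$, where $\gamma>0$ and $\kappa>2$. Put $\gamma'=\gamma(1-2/\kappa)$. Then*

$$\mathbb EZ_a\le C_{\gamma,\kappa}\frac{(1+1/a)L^2B^2}{(p-1)\lambda}\times\begin{cases}1/n&\gamma'>1,\\ \log(2n)/n&\gamma'=1,\\ n^{-\gamma'}&\gamma'<1.\end{cases}$$

*If $\|\phi(\theta_t)\|_*\le B$, the same holds with $\gamma'=\gamma$.*

*Proof.* Apply (5) with $Q(u)=LBu^{-1/\kappa}$, or with $Q\equiv LB$. □

Under geometric mixing, (2) holds with $n$ divided by the mixing time and with no extra logarithm.

**Corollary 4.** *Suppose that $Q\equiv LB$ and $\beta(j)\le e^{-j/t_0}$, where $1\le t_0\le n$. If $\log(2/\delta)\le(n/t_0)^{1/3}$, then with probability at least $1-\delta$,*

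$$Z_a\le C(1+1/a)\frac{t_0L^2B^2\log(2/\delta)}{\lambda n}.$$

*Proof.* Use (6) with $M=LB$ and $q=\min\{n,\lceil t_0\log(n/(t_0\delta))\rceil\}$. Then $v\le2t_0M^2$ and $\eta/\delta\le Mt_0/n$. With $u=\log(2/\delta)$, the squared term is at most $C\big(Mt_0u(u+\log(n/t_0))/n\big)^2$. The condition on $\delta$ makes this at most $CM^2t_0u/n$. □

## 3 Oracle Inequalities for SVMs

Let $\theta_t=(\mathbf x_t,y_t)$, with $\mathbf x_t$ in a separable Hilbert space, and let $\ell$ be the hinge loss. Then $Q$ describes the tail of $\|\mathbf x_t\|$. Write

$$\mathcal L(\mathbf w)=\frac1n\sum_t\mathbb E\,\ell(\langle\mathbf w,\mathbf x_t\rangle,y_t),\qquad F(\mathbf w)=\mathcal L(\mathbf w)+\tfrac\lambda2\|\mathbf w\|^2 .$$

Suppose a solver returns $\tilde{\mathbf w}$ with $\hat F(\tilde{\mathbf w})\le\inf\hat F+\epsilon_{\rm opt}$. By (4) with $a=1$, every reference predictor $\mathbf w_o$ satisfies

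$$\mathcal L(\tilde{\mathbf w})\le F(\tilde{\mathbf w})\le F(\mathbf w^\star)+2\epsilon_{\rm opt}+Z_1\le\mathcal L(\mathbf w_o)+\tfrac\lambda2\|\mathbf w_o\|^2+2\epsilon_{\rm opt}+Z_1 .$$

Taking expectations and using (5) gives the following.

**Corollary 5.** *Let $\mathbf w_o\ne0$, $\lambda=\sqrt{v/n}\,/\|\mathbf w_o\|$ and $\epsilon_{\rm opt}\le v/(\lambda n)$. Then*

$$\mathbb E\mathcal L(\tilde{\mathbf w})\le\mathcal L(\mathbf w_o)+C\|\mathbf w_o\|\sqrt{v/n}.$$

For a bounded kernel and summable mixing coefficients, an SVM trained on the whole trajectory therefore has the same $1/\sqrt n$ oracle rate as with independent data. The only adjustment is to multiply $\lambda$ by $(\sum_j\beta(j))^{1/2}$.

## 4 Proof of Main Result

Define $\Psi(\mathbf w)=F(\mathbf w)-F(\mathbf w^\star)$ and

$$h_{\mathbf w}(\theta)=\ell(\langle\mathbf w,\phi(\theta)\rangle;\theta)-\ell(\langle\mathbf w^\star,\phi(\theta)\rangle;\theta),\qquad S(\mathbf w)=\sum_{t=1}^n\big(\mathbb Eh_{\mathbf w}(\theta_t)-h_{\mathbf w}(\theta_t)\big).$$

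Then $\hat F(\mathbf w)-\hat F(\mathbf w^\star)=\Psi(\mathbf w)-S(\mathbf w)/n$. We also have $|h_{\mathbf w}|\le G\|\mathbf w-\mathbf w^\star\|$ and $\Psi(\mathbf w)\ge\frac\lambda2\|\mathbf w-\mathbf w^\star\|^2$.

The function $S$ is continuous and the graph of $\Psi$ is separable, so we may take all suprema over a fixed countable set containing $\mathbf w^\star$. Most of the work goes into the following bound.

**Proposition 6.** *For every $c>0$,*

$$\mathbb E\sup_{\mathbf w}\big[S(\mathbf w)-c\Psi(\mathbf w)\big]\le\frac{Cnv}{c\lambda}.$$

*This holds for any deterministic $\lambda$-strongly convex $\Psi\ge0$ with $\Psi(\mathbf w^\star)=0$.*

By monotone convergence, it suffices to prove this with the supremum taken over a finite set $T\ni\mathbf w^\star$. For a random vector $X\in\mathbb R^T$, let $\mathcal N(X)$ be the least $\nu\ge0$ such that

$$\mathbb E\max_{\mathbf w\in T}\big[X(\mathbf w)-c\Psi(\mathbf w)\big]\le\frac{\nu^2}{c\lambda}\quad\text{for all }c>0 .$$

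We must show that $\mathcal N(S)\le C\sqrt{nv}$.

The functional $\mathcal N$ is positively homogeneous. It is also subadditive, whatever the dependence between the summands: split $c$ in proportion to $\mathcal N(X)$ and $\mathcal N(Y)$.

Write $X\preceq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for all convex $\Phi:\mathbb R^T\to\mathbb R$. This order is preserved under independent sums, and $X\preceq Y$ implies $\mathcal N(X)\le\mathcal N(Y)$.

### Symmetric sums

For a finitely supported signed measure $\mu$, let $\mu h$ be the vector $(\int h_{\mathbf w}\,d\mu)_{\mathbf w\in T}$, and let $|\mu|_G=\int G\,d|\mu|$. The letter $\sigma$ always denotes independent uniform signs, independent of everything else. The next lemma combines Maurer's contraction argument [4] with a form of the strong convexity bound of [5].

**Lemma 7.** *For finitely many random finitely supported signed measures $\mu_i$,*

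$$\mathcal N\Big(\sum_i\sigma_i\,\mu_ih\Big)^2\le\sum_i\mathbb E|\mu_i|_G^2 .$$

*Proof.* Condition on the measures, and write $\mu_i=\sum_jc_{ij}\delta_{\theta_{ij}}$ with distinct atoms. Put $g_{ij}=|c_{ij}|G(\theta_{ij})$ and

$$x_{ij}=\sqrt{|\mu_i|_G\,g_{ij}}\;\frac{\phi(\theta_{ij})}{\|\phi(\theta_{ij})\|_*},\qquad\xi_i=\sum_j\sigma_{ij}x_{ij},$$

omitting terms with $g_{ij}=0$. Then $\sum_j\|x_{ij}\|_*^2=|\mu_i|_G^2$. The Lipschitz condition, Cauchy–Schwarz and Khintchine's inequality give

$$|\mu_ih(\mathbf w)-\mu_ih(\mathbf w')|\le\Big(\sum_j\langle\mathbf w-\mathbf w',x_{ij}\rangle^2\Big)^{1/2}\le\sqrt2\,\mathbb E|\langle\mathbf w-\mathbf w',\xi_i\rangle| .$$

Hence, for any fixed $A\in\mathbb R^T$,

$$\begin{aligned}\mathbb E\max_{\mathbf w}[A(\mathbf w)+\sigma_i\mu_ih(\mathbf w)]&=\tfrac12\max_{\mathbf w,\mathbf w'}[A(\mathbf w)+A(\mathbf w')+\mu_ih(\mathbf w)-\mu_ih(\mathbf w')]\\&\le\tfrac12\mathbb E\max_{\mathbf w,\mathbf w'}[A(\mathbf w)+A(\mathbf w')+\sqrt2\,|\langle\mathbf w-\mathbf w',\xi_i\rangle|]\\&=\mathbb E\max_{\mathbf w}[A(\mathbf w)+\sqrt2\langle\mathbf w,\xi_i\rangle].\end{aligned}$$

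Apply this to each $i$ in turn, and relabel the pairs $(i,j)$ by a single index $k$. It remains to bound the expected maximum of $\sqrt2\sum_k\sigma_k\langle\mathbf w,x_k\rangle-c\Psi(\mathbf w)$.

Every finitely valued random $V\in\mathbf W$ satisfies

$$\mathbb E\Psi(V)\ge\Psi(\mathbb EV)+\tfrac\lambda2\mathbb E\|V-\mathbb EV\|^2.\tag{7}$$

To see this, start from $\Psi(\mathbb EV)\le\mathbb E\Psi(\alpha V+(1-\alpha)\mathbb EV)$, apply strong convexity, divide by $\alpha$, and let $\alpha\downarrow0$.

Let $V$ be a maximizer, and let $V_k=\mathbb E[V\mid\sigma_1,\dots,\sigma_k]$. Applying (7) conditionally at each step gives $\mathbb E\Psi(V)\ge\frac\lambda2\sum_k\mathbb E\|V_k-V_{k-1}\|^2$. Also, $\mathbb E\sigma_k\langle V,x_k\rangle=\mathbb E\sigma_k\langle V_k-V_{k-1},x_k\rangle$. The expected maximum is therefore at most

$$\sum_k\mathbb E\Big[\sqrt2\|x_k\|_*\|V_k-V_{k-1}\|-\tfrac{c\lambda}2\|V_k-V_{k-1}\|^2\Big]\le\frac{\sum_k\|x_k\|_*^2}{c\lambda}.\qquad\square$$

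If the $\mu_i$ are independent, with independent copies $\mu_i'$, then $\sum_i(\mu_ih-\mathbb E\mu_ih)\preceq\sum_i\sigma_i(\mu_i-\mu_i')h$. In that case Lemma 7 gives

$$\mathcal N\Big(\sum_i(\mu_ih-\mathbb E\mu_ih)\Big)\le2\Big(\sum_i\mathbb E|\mu_i|_G^2\Big)^{1/2}.\tag{8}$$

### Decoupling rare terms on a tree

Append deterministic examples with zero loss until $n$ is a power of two. This at most doubles $n$ and changes neither $S$ nor $v$.

Below, $I$ and $J$ range over the dyadic subintervals of $[n]=\{1,\dots,n\}$, and $I^-,I^+$ are the left and right halves of $I$. Attach an independent uniform variable $U_I$ to each interval, and let $\mathcal F_I$ be generated by $(U_J)_{J\subseteq I}$. Disjoint intervals then have independent $\sigma$-fields.

**Lemma 8.** *For each $I$, let $E_I\in\mathcal F_I$, and let $X_I\in\mathbb R^T$ be an $\mathcal F_I$-measurable vector of mean zero that vanishes outside $E_I$. Suppose that $\mathbb P(E_I)\le p_m$ when $|I|=2^m$, where $\sum_mp_m\le\frac12$. Let $(R_I)$ be independent vectors, with $R_I$ distributed as $\mathbf 1_{E_I}\sum_{J\subseteq I}X_J$. Then*

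$$\sum_IX_I\preceq4\sum_I\sigma_IR_I .$$

*Proof.* Put $H_I=\sum_{J\subseteq I}X_J$ and $\Gamma_I=\sum_{J\subseteq I}\sigma_JR_J$. Let $\alpha_{-1}=2$ and $\alpha_m=\alpha_{m-1}/(1-p_m)$, so that $2\le\alpha_m\le4$. We show by induction that $H_I\preceq\alpha_m\Gamma_I$ when $|I|=2^m$.

Let $H=H_{I^-}+H_{I^+}$ and $\Gamma=\Gamma_{I^-}+\Gamma_{I^+}$, with both equal to zero if $m=0$. The two halves are independent, so the induction hypothesis gives $H\preceq\alpha_{m-1}\Gamma$.

Let $\Phi$ be convex. Since $H_I$ and $\Gamma_I$ have mean zero, we may subtract a supporting affine function and assume $\Phi\ge\Phi(0)=0$. Then

$$\Phi(sx)\le s\Phi(x)\qquad\text{for }0\le s\le1.\tag{9}$$

Outside $E_I$ we have $H_I=H$. Therefore

$$\mathbb E\Phi(H_I)\le\mathbb E\Phi(H)+\mathbb E\Phi(R_I)\le\mathbb E\Phi(\alpha_{m-1}\Gamma)+\mathbb E\Phi(R_I).$$

On the other side, $\Gamma_I=\Gamma+\sigma_IR_I$. Split the expectation according to whether $R_I=0$, which has probability at least $1-p_m$. On $\{R_I\ne0\}$, apply Jensen's inequality to the independent mean-zero vector $\Gamma$, and keep only the case $\sigma_I=1$. Together with (9), this gives

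$$\mathbb E\Phi(\alpha_m\Gamma_I)\ge(1-p_m)\mathbb E\Phi(\alpha_m\Gamma)+\tfrac12\mathbb E\Phi(\alpha_mR_I)\ge\mathbb E\Phi(\alpha_{m-1}\Gamma)+\mathbb E\Phi(R_I).$$

This completes the induction. At the root, (9) allows us to replace $\alpha_m$ by $4$. □

### Building the sample from independent examples

We use the maximal coupling theorem of Goldstein [6] and Berbee [7]; see also [3, Chapter 5].

> **Maximal coupling.** Let $X$ and $Y=(Y_1,\dots,Y_m)$ take values in standard Borel spaces. Using an independent uniform variable, one can construct $Y^\circ$ that has the law of $Y$, is independent of $X$, and satisfies, for all $j$ simultaneously,
> $$\mathbb P(Y_i\ne Y_i^\circ\text{ for some }i\ge j)=\beta\big(X;(Y_j,\dots,Y_m)\big).$$

For each $I$ we construct an $\mathcal F_I$-measurable sequence $\theta^I=(\theta^I_t)_{t\in I}$ with the law of $(\theta_t)_{t\in I}$. For a singleton, draw it using $U_I$.

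For a larger interval, apply the coupling theorem to $X=(\theta_t)_{t\in I^-}$ and $Y=(\theta_t)_{t\in I^+}$. The pair $(\theta^{I^-},\theta^{I^+})$ has the law of $(X,Y^\circ)$. Let the left half of $\theta^I$ be $\theta^{I^-}$. Use $U_I$ to draw its right half from the conditional law of $Y$ given $(X,Y^\circ)=(\theta^{I^-},\theta^{I^+})$.

We group the changes made in this step by their distance from the midpoint. For $|I|=2^m$ and $0\le k<m$, define

$$\Delta_{I,k}=\sum_{t\in I^+:\ 2^k\le t-\max I^-<2^{k+1}}\big(\delta_{\theta_t^{I^+}}-\delta_{\theta^I_t}\big).$$

This measure is $\mathcal F_I$-measurable and has three further properties.

- It involves at most $2^{k+1}$ examples, each with the law of some $\theta_t$.
- The vector $\Delta_{I,k}h$ has mean zero.
- It vanishes outside an event $E_{I,k}\in\mathcal F_I$ of probability at most $\epsilon_k:=\beta(2^k)$. This is the event that some example at distance at least $2^k$ is changed.

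We may take $\theta^{[n]}$ as our sample. Telescoping then gives

$$S(\mathbf w)=\sum_t\big(\mathbb Eh_{\mathbf w}(\theta_t)-h_{\mathbf w}(\theta_t^{\{t\}})\big)+\sum_{I,k}\Delta_{I,k}h(\mathbf w).\tag{10}$$

Let $\psi(x)=\int_0^xQ^2$. This function is concave and vanishes at zero. By stochastic domination, any $\theta$ with the law of some $\theta_t$ satisfies

$$\mathbb E[G(\theta)^2\mathbf 1_A]\le\psi(\mathbb P(A))\quad\text{for every event }A.\tag{11}$$

Put $v_k=2^k\psi(\epsilon_k)$ and $\tau=\sum_j\beta(j)\ge1$. Let $k_0$ be the least integer with $2^{k_0}\ge4\tau$. Monotonicity of $\beta$ gives $\epsilon_k\le\tau2^{-k}$, and concavity gives $\psi(x)\ge x\psi(1)$. Consequently

$$\sum_kv_k\le2v,\qquad\sum_{k\ge k_0}\epsilon_k\le\tfrac12,\qquad2^{k_0}\psi(1)\le8v.\tag{12}$$

Fix an integer $d\ge1$. If $|I|=2^{k+d}$ with $k\ge k_0$, set $\mu_I=\Delta_{I,k}$ and $E_I=E_{I,k}$. For smaller intervals, set $\mu_I=0$ and $E_I=\emptyset$. Lemma 8 applies to the vectors $\mu_Ih$. To use it, we need to control the corrections inside $I$ on the rare event $E_I$.

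**Lemma 9.** *Let $Y_I=\sum_{J\subseteq I}|\mu_J|_G$. Then $\sum_I\mathbb E[Y_I^2\mathbf 1_{E_I}]\le C2^{-d}nv$.*

*Proof.* Fix $I$ with $|I|=2^{k+d}$, $k\ge k_0$ and $\epsilon_k>0$; all other intervals contribute nothing. Let $K^2=\psi(\epsilon_k)/\epsilon_k$. Then $Q\le K$ on $(\epsilon_k,1)$, and concavity gives $\psi(\epsilon_{k-j})\le\epsilon_{k-j}K^2$ for $0\le j\le k$.

For $0\le j\le k-k_0$, consider the $2^j$ intervals $J\subseteq I$ of length $2^{-j}|I|$. For each of them, $|\mu_J|_G$ is at most $\mathbf 1_{E_J}$ times a sum of at most $s_j=2^{k-j+1}$ values of $G$. Splitting $G=\min(G,K)+[G-K]_+$ writes this upper bound as $A_J+A_J'$. By (11), Minkowski's inequality and Cauchy–Schwarz,

$$0\le A_J\le s_jK,\qquad\mathbb EA_J^2\le s_j^2\psi(\epsilon_{k-j}),\qquad\mathbb EA_J'^2\le s_j^2\psi(\epsilon_k),$$

$$\mathbb E(A_J+A_J')\le s_j\sqrt{\epsilon_{k-j}\psi(\epsilon_{k-j})}\le s_j\epsilon_{k-j}K .$$

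By (12), these means add up, over all $J$ and $j$, to at most $2^kK$. Let $D_j$ and $D_j'$ be the centered sums of $A_J$ and $A_J'$ over the $2^j$ intervals. Then

$$Y_I\le2^kK+\sum_j(|D_j|+|D_j'|).\tag{13}$$

For fixed $j$ the summands are independent, so $\mathbb ED_j^2\le2^js_j^2\psi(\epsilon_{k-j})\le2^js_j^2K^2$. It follows that

$$\mathbb ED_j^4\le s_j^2K^2\,\mathbb ED_j^2+3(\mathbb ED_j^2)^2\le4\,(2^js_j^2)^2K^2\psi(\epsilon_{k-j}).$$

Cauchy–Schwarz now gives

$$\mathbb E[D_j^2\mathbf 1_{E_I}]\le\sqrt{\epsilon_k\mathbb ED_j^4}\le2\cdot2^js_j^2\sqrt{\psi(\epsilon_k)\psi(\epsilon_{k-j})}=8\cdot2^{k-j/2}\sqrt{v_kv_{k-j}} .$$

The same bound holds for $\mathbb ED_j'^2$, which is at most $2^js_j^2\psi(\epsilon_k)$. The first term of (13) contributes $(2^kK)^2\epsilon_k=2^kv_k$. Minkowski's inequality in (13), followed by Cauchy–Schwarz, yields

$$\mathbb E[Y_I^2\mathbf 1_{E_I}]\le C2^k\Big(\sum_{j=0}^k2^{-j/4}(v_kv_{k-j})^{1/4}\Big)^2\le C2^k\sum_{j=0}^k2^{-j/4}\sqrt{v_kv_{k-j}} .$$

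There are $n2^{-k-d}$ intervals of this length, and $\sum_{k\ge j}\sqrt{v_kv_{k-j}}\le2v$ for every $j$. Summing proves the lemma. □

*Proof of Proposition 6.* We split (10) into three parts and use subadditivity of $\mathcal N$.

The first sum in (10) has independent terms. By (8), it contributes at most $2\sqrt{n\psi(1)}\le2\sqrt{nv}$.

Next take the terms with $k<k_0$. For fixed $k$ and $m>k$, the measures $\Delta_{I,k}$ with $|I|=2^m$ are independent. By (8) and (12), the total contribution is at most

$$\sum_{k<k_0}\sum_{m>k}2\sqrt{n2^{-m}4^{k+1}\psi(1)}\le C\sqrt{n2^{k_0}\psi(1)}\le C\sqrt{nv}.$$

Finally, group the terms with $k\ge k_0$ by the value of $d=\log_2|I|-k$. For fixed $d$, Lemma 8 gives $\sum_I\mu_Ih\preceq4\sum_I\sigma_I\nu_Ih$, where the $\nu_I$ are independent and $\nu_I$ is distributed as $\mathbf 1_{E_I}\sum_{J\subseteq I}\mu_J$. By Lemmas 7 and 9,

$$\mathcal N\Big(\sum_I\mu_Ih\Big)\le4\Big(\sum_I\mathbb E[Y_I^2\mathbf 1_{E_I}]\Big)^{1/2}\le C2^{-d/2}\sqrt{nv}.$$

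The sum over $d\ge1$ is at most $C\sqrt{nv}$. □

### Proof of Theorem 1

We return to the original sample size. Since $Z_a$ is non-increasing in $a$, we may assume $a\le1$. Put $b=a/(1+a)$. Then

$$Z_a\le\sup_{\mathbf w}\big[\Psi-(1+a)(\Psi-S/n)\big]\le\frac2n\sup_{\mathbf w}\big[S-nb\Psi\big].\tag{14}$$

Proposition 6 with $c=nb$ proves (5).

For (6), we combine Proposition 6 with the truncation and coupling used in Rio's scalar Fuk–Nagaev inequality [3, Chapter 6], and then peel as in [1].

Cut the sample into consecutive blocks of length $q$, the last possibly shorter. Apply the coupling theorem to each odd block in turn, taking $X$ to be the earlier odd blocks together with the randomization already used. Do the same for the even blocks. This produces a sequence $\theta^\circ$ in which each block has its original law, blocks of the same parity are independent, and $\mathbb P(\theta_t^\circ\ne\theta_t)\le\beta(q)$.

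Let $\tilde h_{\mathbf w}=\min(1,M/G)\,h_{\mathbf w}$. This comes from a loss of the same form, with $G$ replaced by $\min(G,M)$. Let $S_1$ and $S_2$ be the sums of $\mathbb E\tilde h_{\mathbf w}(\theta_t^\circ)-\tilde h_{\mathbf w}(\theta_t^\circ)$ over the odd and the even blocks. Then

$$S(\mathbf w)\le S_1(\mathbf w)+S_2(\mathbf w)+R\,\|\mathbf w-\mathbf w^\star\|,\tag{15}$$

where

$$R=\sum_t\Big([G(\theta_t)-M]_++\mathbb E[G(\theta_t)-M]_++2M\mathbf 1\{\theta_t^\circ\ne\theta_t\}\Big).$$

Since $\mathbb ER\le2n\eta$, we have $R\le4n\eta/\delta$ with probability at least $1-\delta/2$.

We use Talagrand's inequality in the form of Klein and Rio [8, Theorem 1.1]. Let $Y$ be the supremum, over a countable set, of a sum of independent centered random functions, each bounded in absolute value by $K$. Let $V$ bound the variance of the sum at each point. Then

$$\mathbb P(Y\ge\mathbb EY+x)\le\exp\Big(-\frac{x^2}{2V+4K\mathbb EY+3Kx}\Big).$$

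In particular, $Y\le2\mathbb EY+\sqrt{2Vu}+4Ku$ with probability at least $1-e^{-u}$.

Apply this to $Y_\rho=\sup\{S_1(\mathbf w):\Psi(\mathbf w)\le\rho\}$, with one summand per block. Write $\bar v=v(q,M)$ and $D=\sqrt{2\rho/\lambda}$. The three parameters are bounded as follows.

- Each block contributes at most $K=2qMD$ in absolute value.
- The concatenated odd blocks of $\theta^\circ$ have mixing coefficients at most $\beta(j)\mathbf 1\{j<q\}$. Proposition 6 therefore gives $\mathbb EY_\rho\le\inf_{c>0}[c\rho+Cn\bar v/(c\lambda)]\le CD\sqrt{n\bar v}$.
- Couple $\theta_{t+j}$ with a copy independent of $\theta_t$, and use Cauchy–Schwarz and (11) on the event that they differ. This bounds the covariance of $\tilde h_{\mathbf w}$ at lag $j$ by $2D^2\int_0^{\beta(j)}\min(Q,M)^2$. Hence we may take $V=4D^2n\bar v$.

Set $u=\log(8/\delta)$, $A=\sqrt{n\bar vu}+qMu$, $c=nb/3$ and $\rho_i=4^iA^2/(\lambda c^2)$. At level $\rho_i$, use the confidence parameter $(i+1)u$. With probability at least $1-\delta/7$,

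$$Y_{\rho_i}\le C(i+1)2^i\frac{A^2}{\lambda c}\qquad\text{for all }i\ge0 .$$

If $\rho_{i-1}<\Psi(\mathbf w)\le\rho_i$ with $i\ge1$, then $c\Psi(\mathbf w)\ge4^{i-1}A^2/(\lambda c)$. The sequence $C(i+1)2^i-4^{i-1}$ is bounded above, and the case $\Psi(\mathbf w)\le\rho_0$ is covered by $i=0$. Hence

$$\sup_{\mathbf w}[S_1-c\Psi]\le CA^2/(\lambda c).$$

The same argument applies to $S_2$. Finally, $R\|\mathbf w-\mathbf w^\star\|-c\Psi(\mathbf w)\le R^2/(2\lambda c)$. By (14) and (15), with probability at least $1-\delta$,

$$Z_a\le C\,\frac{A^2+(n\eta/\delta)^2}{\lambda bn^2},$$

which implies (6). □

### Proof of Theorem 2

Both examples have $\mathbb E\theta_t=0$, so $F(w)=\lambda w^2/2$. With $\bar\theta=\frac1n\sum_t\theta_t$, we have $F(\hat w)-F(w^\star)=\bar\theta^2/(2\lambda)$.

Testing $w=(1+1/a)\bar\theta/\lambda$ in the definition of $Z_a$ gives

$$Z_a\ge\min\Big\{(1+1/a)^2,\frac{(1+a)^2}a\Big\}\frac{\bar\theta^2}{2\lambda}\ge(1+1/a)\frac{\bar\theta^2}{2\lambda}.$$

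We also use one consequence of the triangle inequality for total variation. If $(X,Y)$ agrees with a pair of independent variables outside an event of probability $p$, then $\beta(X;Y)\le3p$.

(a) As in the scalar examples of [2], we let large values persist for a long time. For $u\in(0,1)$, let $m(u)=\#\{j\ge0:\beta(j)>u\}$. Then $1\le m(u)\le n$ and $v=\int_0^1m\,Q^2$.

Take a Poisson process of points $(s,u)\in\mathbb Z\times(0,1)$, with intensity $du/(4m(u))$ for each $s$. Give each point an independent sign, and say that it covers the times $s,\dots,s+m(u)-1$. If exactly one point covers $t$, let $\theta_t$ be its sign times $Q(u)$. Otherwise let $\theta_t=0$.

This process is stationary. The marks $u$ of the points covering a given time have intensity $du/4$, so $|\theta_t|$ is dominated by $Q(U)$.

Some point covers both $t$ and $t+j$ with probability at most $\beta(j)/4$. Deleting all such points makes $(\theta_s)_{s\le t}$ and $(\theta_s)_{s\ge t+j}$ independent. So the process has profile $\beta$.

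Distinct points have independent signs, and the points covering $t$ or $t+j$ have total intensity at most $1/2$. Hence

$$\mathbb E\theta_t\theta_{t+j}\ge e^{-1/2}\int_0^1\frac{[m(u)-|j|]_+}{4m(u)}Q(u)^2du .$$

For $m\le n$ we have $\sum_{|j|<m}(n-|j|)(m-|j|)\ge\frac nm\sum_{|j|<m}(m-|j|)^2\ge\frac23nm^2$. Therefore $n^2\mathbb E\bar\theta^2\ge e^{-1/2}nv/6\ge nv/10$.

(b) Take $\lfloor n/q\rfloor$ independent blocks of length $q$. With probability $\beta(q)/3$, fill a block with a common random sign times $M$. Set all other examples to zero. The mixing coefficient at lag $j$ is at most $\beta(q)\le\beta(j)$ for $j<q$, and is zero for $j\ge q$.

Some block is filled with probability at least a constant times $\min\{1,n\beta(q)/q\}$. Given this, the signs have a non-zero sum with probability at least $1/2$, and then $|\bar\theta|\ge qM/n$. □

## 5 Comparison with Previous "Fast Rate" Guarantees

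**Independent data.** Wu et al. [9] extended the theorem of [1] to vector-valued predictors, with extra logarithmic factors. For general strongly convex Lipschitz losses, Klochkov and Zhivotovskiy [10] used stability to bound the excess risk of the empirical minimizer by order $\log n\log(1/\delta)/(\lambda n)$. Nguyen-Cung and Nguyen [11] address the remaining factor $\log n$. All these results assume independence.

**Blocking.** The independent block method of Yu [12] underlies the Rademacher bounds of Mohri and Rostamizadeh [13] and the fast rates of Kuznetsov and Mohri [14]. Applied to (2), it gives the rate $q/n$, where $n\beta(q)/q\le\delta$. One can do better by allowing some blocks to be miscoupled, as in (15), which gives $q/n+\beta(q)^2$ at fixed confidence. For bounded data, $\beta(j)=(1+j)^{-\gamma}$ and fixed $\delta$, the rates compare as follows.

| Method | $\gamma>1$ | $\gamma<1$ |
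|---|---|---|
| Standard blocking | $n^{-\gamma/(1+\gamma)}$ | $n^{-\gamma/(1+\gamma)}$ |
| Blocking with miscoupled blocks | $n^{-2\gamma/(1+2\gamma)}$ | $n^{-2\gamma/(1+2\gamma)}$ |
| Bound (6) with $q=\lceil n^{1/(1+\gamma)}\rceil$ | $n^{-1}$ | $n^{-2\gamma/(1+\gamma)}$ |

The last row is optimal: by the i.i.d. case when $\gamma>1$, and by Theorem 2(b) when $\gamma<1$.

**Other fast rates under dependence.** Steinwart and Christmann [15] treat geometrically $\alpha$-mixing data, using covering number assumptions and a reduced effective sample size. Agarwal and Duchi [16] bound the risk of stable online algorithms in terms of their regret, which does not give a statement about all approximate minimizers. Ziemann et al. [17] avoid the reduction in sample size for the square loss, under a norm equivalence condition on the hypothesis class. Theorem 1 needs no such condition and allows non-smooth, non-convex losses.

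**Empirical processes.** The closest work in probability is by Doukhan, Massart and Rio [18] and by Rio [19]. They prove uniform central limit theorems for $\beta$-mixing sequences under summability conditions of the same type as ours, together with a convergent bracketing or uniform entropy integral. Deb and Mukherjee [20] study larger classes through bracketing entropy.

The classes considered here have no dimension-free bracketing bound. Their uniform entropy at scale $\varepsilon$ can be of order $\varepsilon^{-2}$, so a truncated entropy integral loses powers of $\log n$ even for independent data. The sequential contraction inequality of [21] also carries such factors. For a *linear* loss in Hilbert space, the required estimate follows from known covariance inequalities [22]. To our knowledge, Proposition 6 is new for non-linear losses, including the hinge loss.

Dyadic decompositions of dependent sums are themselves classical; see, for example, [23]. Combining (10) with the triangle inequality alone would give $(\sum_k\sqrt{v_k})^2$ in place of $\sum_kv_k$. The former can diverge when the latter converges. Lemmas 8 and 9 close this gap.

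## 6 Summary

The uniform fast rate of [1] needs neither independent nor bounded data. Up to a universal constant, the worst-case expected additive term is $(1+1/a)v/(\lambda n)$, for every sample size, mixing profile and tail bound. For bounded data, the rate $1/n$ holds in the worst case exactly when the $\beta$-mixing coefficients are summable.

We have not optimized the numerical constants. For bounded, polynomially mixing data, the second term of (6) is matched only up to a factor $\log^2(2/\delta)$. Our proof relies on coupling in total variation, and we do not know whether the weaker $\alpha$-mixing coefficients suffice in Hilbert space.
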